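\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\sfI}{\mathsf{I}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\sfm}{\mathsf{m}}
\newcommand{\GN}{\mathsf{N}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Ent}{\mathsf{Ent}}
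\newcommand{\CPI}{\mathsf{C_{PI}}}
\newcommand{\CLSI}{\mathsf{C_{LSI}}}
\newcommand{\vs}{v_{\mathrm s}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}

\title{Optimal Drift of Metropolis Algorithms for Non-smooth Distributions:\\ Doubling the Subgradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Metropolis algorithm with a Gaussian proposal is specified by a step size and a drift.
For log-densities on $\mR^d$ that are the sum of an $\sfM$-smooth and an $\sfL$-Lipschitz function, \citet{LT} recently bounded the spectral gap for the two standard drifts, zero and the subgradient.
In both bounds the non-smooth part costs $d\sfL^2$.
We ask whether another drift does better, and show that \emph{twice} the subgradient of the non-smooth part removes the factor $d$.
For $\sfm$-strongly log-concave targets and a fixed step size of order $1/(d\sfM+\sfL^2)$, the resulting chain accepts with probability at least $1/4$ from every point and has spectral gap at least of order $\sfm/(d\sfM+\sfL^2)$.
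Started at the mode, it mixes in the reciprocal time up to a logarithm.
The bounds extend to Poincar\'e and log-Sobolev inequalities, and to a variant that does not need to know the decomposition.
The rate is minimax optimal over all drifts and step sizes, up to logarithms in the smooth term.
On a Bayesian Lasso posterior, doubling gives a gap of order $d^{-1}$, no drift does better, and every smaller multiple gives at most $d^{-2}$, all up to logarithms.
\end{abstract}

\section{Introduction}

Posterior distributions with $\ell_1$ or total variation priors have log-densities with kinks, and their modes usually lie where many kinks meet.
The simplest exact samplers for such targets are Metropolis algorithms with the Gaussian proposal $\GN(x+hb(x),2h\sfI)$, where $h$ is the step size and $b$ is the drift.
Random--Walk Metropolis (RWM) takes $b=0$.
The Metropolis--adjusted Langevin algorithm (MALA) takes a subgradient of the log-density, and its proximal variants take a smoothed subgradient \citep{Pereyra,CDJR}.

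The spectral gaps of these chains have been quantified only recently.
\citet{ALPW} determined the order of the gap of RWM for smooth, strongly log-concave targets.
\citet{LT} considered $\log\pi=f+g$, where $f$ is $\sfM$-smooth and $g$ is $\sfL$-Lipschitz.
When $\pi$ is $\sfm$-strongly log-concave and $\kappa=\sfM/\sfm$, they obtained gaps at least of order
\begin{equation}\label{eq:LT}
 \frac{\sfm}{d\sfM+d\sfL^2}\quad\text{for RWM},\qquad
 \frac{\sfm}{d\kappa\sfM+d\sfL^2}\quad\text{for MALA (with $f$ concave)}.
\end{equation}
Since then, \citet{AP} have shown how to transfer a Poincar\'e inequality directly to RWM.
For smooth targets, \citet{Qin} has improved the MALA bound to $1/(\kappa d)$, and has gone beyond this order by randomizing the step size.

However, the term $d\sfL^2$ in \eqref{eq:LT} is expensive, and it is the same with or without the subgradient.
The Euclidean Lipschitz constant of $\lambda|x|_1$ is $\lambda\sqrt d$, so \eqref{eq:LT} gives only $d^{-2}$ for a well-conditioned Bayesian Lasso with fixed $\lambda$.
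We will see that this is the true order for both algorithms, up to logarithms.
Since the acceptance step makes every drift valid, it is natural to ask:
\begin{center}
\emph{Which drift gives the largest spectral gap on a non-smooth target?}
\end{center}

In this work, we show that a minimax answer is $b=2\,\partial g$.
Whereas proximal methods weaken the drift near a kink, this choice strengthens it.
We prove that the resulting chain has a uniformly positive acceptance rate for $h$ of order $1/(d\sfM+\sfL^2)$, and a spectral gap at least of order
\begin{equation}\label{eq:new}
 \frac{\sfm}{d\sfM+\sfL^2}.
\end{equation}
This improves \eqref{eq:LT} by a factor of order $d$ once $\sfL^2\ge d\sfM$.
Strong log-concavity can be replaced by a Poincar\'e inequality, provided that the kinks of $\log\pi$ are concave (Theorem~\ref{thm:gap}).
Under a log-Sobolev inequality we also bound the mixing time from every deterministic starting point (Theorem~\ref{thm:mix}).
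We then show that no drift improves \eqref{eq:new} beyond logarithms, and that no drift attains it when the kinks need not be concave (Theorem~\ref{thm:minimax}).
Finally, the constant $2$ cannot be lowered (Theorem~\ref{thm:lasso}).

The factor $2$ has appeared before.
Doubling the Langevin drift is the linearization of the globally balanced proposal of \citet{Zanella}, and \citet{BB} studied multiples between $1$ and $2$ for smooth targets.
Closest to our work, \citet{Mou} obtained $O(d\log(d/\epsilon))$ mixing for well-conditioned composite targets with a proposal proportional to a Gaussian times $e^{g}$.
That proposal must be sampled and normalized exactly, which requires special structure in $g$.
Linearizing its factor $e^g$ produces our drift, which needs only a subgradient.
Proximal samplers achieve a better dependence on $d$ in the smooth term, using either a sampling oracle for $g$ \citep{LC} or an inexact inner loop \citep{FYC}.
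In the latter work, $\sfL$ already enters the complexity without a factor $d$.
Our results concern the spectral gap of an exactly reversible chain with one Gaussian proposal per step, and are not claims of optimal query complexity.
To the best of our knowledge, \eqref{eq:LT} gave the best known dependence on $\sfL$ for a fixed step size.

The paper proceeds as follows.
Section~\ref{sec:setup} introduces the targets and the algorithm.
Section~\ref{sec:method} recalls the smoothing approach to the spectral gap.
Section~\ref{sec:main} contains the convergence results, and Section~\ref{sec:opt} shows their optimality.
Section~\ref{sec:conc} concludes, and the longer proofs are collected in the appendix.

\paragraph{Notations}
We write $|x|$ and $|x|_1$ for the Euclidean and $\ell_1$ norms.
Every target $\pi$ has a continuous positive density, also denoted $\pi$; the number $3.14\ldots$ is $\uppi$.
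The norm of $L^2(\pi)$ is $\|\cdot\|$.
The density of $\GN(z,\Sigma)$ at $x$ is $\GN(x;z,\Sigma)$.
Throughout, $s=\sqrt{2h}$ and $\varphi_s(x)=\GN(x;0,s^2\sfI)$.
The vectors $\xi,\zeta$ are independent with law $\GN(0,\sfI)$, and $N$ is a standard normal variable with distribution function $\Phi$.
Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

\section{Metropolis algorithms and the choice of drift}\label{sec:setup}

\subsection{Metropolis algorithms with a drift}

For a Borel map $b:\mR^d\to\mR^d$ and $h>0$, let $\sfQ(x,y)=\GN(y;x+hb(x),2h\sfI)$.
The associated Metropolis kernel is
\[
 \sfP_{b,h}(x,\mathrm dy)=p(x,y)\dd y+(1-\alpha(x))\,\delta_x(\mathrm dy),
\]
where the density of accepted moves and the acceptance rate are
\begin{equation}\label{eq:p}
 p(x,y)=\min\Big\{\sfQ(x,y),\ \frac{\pi(y)\sfQ(y,x)}{\pi(x)}\Big\},\qquad \alpha(x)=\int p(x,y)\dd y .
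\end{equation}
For all $x,y$ we have
\begin{equation}\label{eq:rev}
 \pi(x)p(x,y)=\pi(y)p(y,x),\qquad p(x,y)\le\varphi_s(0).
\end{equation}
We use this parametrization for RWM as well, so the RWM step size of \citet{LT} is our $s$.

\subsection{Non-smooth distributions}

We work with the composite class of \citet{LT}.

\begin{asm}\label{asm:comp}
We have $\log\pi=f+g$, where $\nabla f$ is $\sfM$-Lipschitz and $g$ is $\sfL$-Lipschitz.
\end{asm}

The second assumption says that the kinks of $\log\pi$ are concave.

\begin{asm}\label{asm:kink}
There is a Borel map $v:\mR^d\to\mR^d$ such that, for all $x,y$,
\begin{equation}\label{eq:semi}
 \log\pi(y)\le\log\pi(x)+\ip{v(x)}{y-x}+\tfrac{\sfM}{2}|y-x|^2 .
\end{equation}
\end{asm}

We call $v$ a subgradient of $\log\pi$.
Assumption~\ref{asm:kink} holds for every log-concave $\pi$, and hence in the setting of \eqref{eq:LT}.
Under Assumption~\ref{asm:comp} it also holds whenever $g$ is concave, even if $f$ is not.

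Under both assumptions, put $\vs=v-\nabla f$.
Then $g(y)-g(x)\le\ip{\vs(x)}{y-x}+\sfM|y-x|^2$.
Taking $y=x-t\vs(x)$ and letting $t\downarrow0$ gives $|\vs(x)|\le\sfL$.
Consequently,
\begin{equation}\label{eq:osc}
 |v(x)-v(y)|\le\sfM|x-y|+2\sfL\qquad\text{for all }x,y .
\end{equation}

\subsection{Doubled-subgradient Metropolis algorithm}

To see where the factor $2$ comes from, suppose that $f=0$ and $g$ is concave, and take $b=\theta v$.
The second term in \eqref{eq:p} is
\[
 \frac{\pi(y)\sfQ(y,x)}{\pi(x)}=\varphi_s(y-x)\exp\Big(g(y)-g(x)-\frac\theta2\ip{v(y)}{y-x}-\frac{\theta^2h}{4}|v(y)|^2\Big).
\]
For $g=-\sfL|\cdot|$ and $x=0$, the first three terms in the exponent add up to $-(1-\theta/2)\sfL|y|$, and a typical proposal has $|y|\approx\sqrt{2hd}$.
Thus the reverse proposal of MALA makes up for only half of the drop in log-density, and MALA needs $h$ of order $1/(d\sfL^2)$, as RWM does.
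For $\theta=2$, the same three terms have a non-negative sum for \emph{every} concave $g$ and all $x,y$.
Hence $p(x,y)\ge e^{-h\sfL^2}\min\{\sfQ(x,y),\varphi_s(y-x)\}$, and integration gives the dimension-free bound
\[
 \inf_x\alpha(x)\ge 2\,\Phi\big(-\sfL\sqrt{h/2}\big)\,e^{-h\sfL^2}.
\]
In general $v$ is unbounded, and we double only its non-smooth part.

\begin{defn}\label{def:dsm}
The \emph{doubled-subgradient Metropolis} (DSM) kernel with step size $h$ is either of the following.
\begin{itemize}
\item \emph{Split version:} $\sfP=\sfP_{b,h}$ with $b=2\vs$.
\item \emph{Probe version:} $\sfP=\E_\zeta\,\sfP_{b_\zeta,h}$ with $b_\zeta(x)=2\big(v(x)-v(x+\sqrt{2hd}\,\zeta)\big)$.
\end{itemize}
\end{defn}

In the probe version, a fresh $\zeta$ is drawn at each iteration and is used in both the forward and the reverse proposal density.
This version evaluates $v$ at four points and never uses the decomposition $f+g$.
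Its $p$ and $\alpha$ are the averages over $\zeta$ of those in \eqref{eq:p}, so \eqref{eq:rev} still holds and the chain is $\pi$-reversible.

\section{Smoothing approach to the spectral gap}\label{sec:method}

\subsection{Spectral gap and functional inequalities}

The Dirichlet form and the spectral gap of a $\pi$-reversible kernel $\sfP$ are
\[
 \cE(u)=\frac12\iint(u(y)-u(x))^2\,\pi(\mathrm dx)\sfP(x,\mathrm dy),\qquad
 \Gap(\sfP)=\inf_{u}\frac{\cE(u)}{\Var_\pi(u)},
\]
where the infimum is over non-constant $u\in L^2(\pi)$.
By density, bounded $u$ suffice.
Mixing times are stated for the lazy kernel $\sfK=(\sfI+\sfP)/2$.

\begin{defn}
The target satisfies a \emph{Poincar\'e inequality} with constant $\CPI$, respectively a \emph{log-Sobolev inequality} with constant $\CLSI$, if for all locally Lipschitz $u$,
\[
 \Var_\pi(u)\le\CPI\,\E_\pi|\nabla u|^2,\qquad\text{respectively}\qquad
 \Ent_\pi(u^2):=\E_\pi\Big[u^2\log\frac{u^2}{\|u\|^2}\Big]\le\CLSI\,\E_\pi|\nabla u|^2 .
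\]
\end{defn}

We use the following standard facts \citep{BGL}.
An $\sfm$-strongly log-concave target satisfies a log-Sobolev inequality with $\CLSI=2/\sfm$, and one may always take $\CPI=\CLSI/2$.
The log-Sobolev constant of a product is the largest constant of its factors.
Multiplying a density by $e^V$ and normalizing multiplies the constant by at most $e^{\sup V-\inf V}$.

\subsection{Smoothing approach}

We say that $\sfP$ satisfies the \emph{smoothing condition} with constants $A\ge1$ and $h>0$ if, for every bounded Borel $u$, there is a bounded locally Lipschitz $\tilde u$ with
\begin{equation}\label{eq:smooth}
 \|u-\tilde u\|^2+h\,\E_\pi|\nabla\tilde u|^2\le A\,\cE(u).
\end{equation}
This condition is taken from \citet{AP}.
It plays the role of close coupling in the isoperimetric approach.

\begin{prop}\label{prop:transfer}
Let $\sfP$ be $\pi$-reversible and satisfy \eqref{eq:smooth}.
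\begin{enumerate}
\item[(i)] Under a Poincar\'e inequality, $\Gap(\sfP)\ge h/\big(A(h+\CPI)\big)$.
\item[(ii)] Under a log-Sobolev inequality, let $R\ge\max\{2,\CLSI/h\}$ and $\epsilon\in(0,1)$.
If a probability measure $\nu$ satisfies $\nu\le W\pi$, then $\TV(\nu\sfK^n,\pi)\le\epsilon$ for all $n\ge CA\big(\log W+R\log(R/\epsilon)\big)$.
\end{enumerate}
\end{prop}

Part (i) is contained in the proof of Theorem~2 of \citet{AP}.
Part (ii) is a form of the spectral profile argument \citep{GMT,ALPW}.
Both are proved in Appendix~\ref{app:transfer}.

\section{Spectral gap of the doubled-subgradient Metropolis algorithm}\label{sec:main}

In this section, $\pi$ satisfies Assumptions~\ref{asm:comp} and~\ref{asm:kink}, and $\sfP$ is either DSM kernel.
For the probe version, the proofs use Assumption~\ref{asm:comp} only through \eqref{eq:osc}, which may therefore replace it.

\subsection{Smoothing condition}

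The main estimate says that the accepted moves of DSM dominate those of RWM on a log-linear target, up to an error with a bounded exponential moment.
Let $\bar v(x)=\E\,v(x+s\xi)$.

\begin{lem}\label{lem:minor}
There is a universal constant $c_0\in(0,1/8]$ with the following property. Suppose that
\begin{equation}\label{eq:h}
 0<h\le\frac{c_0}{d\sfM+\sfL^2}.
\end{equation}
Then $s\bar v$ is $s^{-1}$-Lipschitz.
Moreover, for every $x$ there is a Borel function $\rho_x\ge0$ with $\E\,e^{2\rho_x(\xi)}\le3/2$ such that
\begin{equation}\label{eq:minor}
 p(x,x+sz)\ge\varphi_s(sz)\,e^{-\rho_x(z)}\min\big\{1,e^{s\ip{\bar v(x)}{z}}\big\}\qquad\text{for all }z\in\mR^d .
\end{equation}
\end{lem}

The proof is in Appendix~\ref{app:minor}.
From \eqref{eq:minor} we construct the function $\tilde u$ in Appendix~\ref{app:smooth}, which gives the next lemma.

\begin{lem}\label{lem:smooth}
Under \eqref{eq:h}, $\sfP$ satisfies the smoothing condition \eqref{eq:smooth} with a universal constant $A$.
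\end{lem}

We also need to compare $h$ with $\CPI$. The following bound is proved in Appendix~\ref{app:CR}.

\begin{lem}\label{lem:CR}
If $\pi$ satisfies a Poincar\'e inequality, then $\CPI(d\sfM+\sfL^2)\ge d/8$.
In particular, \eqref{eq:h} implies $\CPI/h\ge d$.
\end{lem}

\subsection{Spectral gap and mixing time results}

\begin{thm}\label{thm:gap}
Let $\pi$ satisfy Assumptions~\ref{asm:comp} and~\ref{asm:kink}, and let $\sfP$ be a DSM kernel whose step size satisfies \eqref{eq:h}.
Then $\alpha(x)\ge1/4$ for every $x\in\mR^d$.
If $\pi$ also satisfies a Poincar\'e inequality, then
\[
 \Gap(\sfP)\ge\frac{c\,h}{\CPI}.
\]
\end{thm}

\begin{rem}
(1) The largest step size in \eqref{eq:h} gives $\Gap(\sfP)\ge c/\big(\CPI(d\sfM+\sfL^2)\big)$.
For $\sfm$-strongly log-concave targets this is \eqref{eq:new}.

(2) For logistic regression with design matrix $X$ and prior $e^{-\lambda|x|_1}$, we may take $\sfM=\|X\|_{\rm op}^2/4$ and $\sfL=\lambda\sqrt d$.
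For the total variation prior $g(x)=-\lambda\sum_{i\sim j}|x_i-x_j|$ on a graph of maximal degree $D$, we may take $\sfL=\lambda D\sqrt d$.
In the bound, these priors cost the same as smooth terms with constants $\lambda^2$ and $\lambda^2D^2$.

(3) Suppose that $\pi$ is log-concave and $|v(x)-v(y)|\le H|x-y|^\beta$ for some $\beta\in[0,1]$.
Then \eqref{eq:osc} holds with $\sfM=Hr^{\beta-1}$ and $\sfL=Hr^\beta$ for any $r>0$.
With $r=(d/H)^{1/(1+\beta)}$, the probe version attains a gap of at least $c/\big(\CPI H^{2/(1+\beta)}d^{2\beta/(1+\beta)}\big)$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By Jensen's inequality, $\E\rho_x(\xi)\le\frac12\log\frac32<\frac14$.
Integrating \eqref{eq:minor} over $\{z:\ip{\bar v(x)}{z}\ge0\}$ and using $e^{-t}\ge1-t$ gives $\alpha(x)\ge\frac12-\E\rho_x(\xi)\ge\frac14$.
The gap bound follows from Lemma~\ref{lem:smooth} and Proposition~\ref{prop:transfer}(i), because $h\le\CPI$ by Lemma~\ref{lem:CR}.
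\end{proof}

Since the acceptance bound holds at every point, the chain may be started on a kink.

\begin{thm}\label{thm:mix}
In the setting of Theorem~\ref{thm:gap}, suppose that $\pi$ satisfies a log-Sobolev inequality, and let $R=\CLSI/h$.
Then for every $x_0\in\mR^d$ and $\epsilon\in(0,1)$,
\[
 \TV(\delta_{x_0}\sfK^n,\pi)\le\epsilon\qquad\text{whenever}\qquad
 n\ge C\Big(\log\frac{\sup\pi}{\pi(x_0)}+R\log\frac R\epsilon\Big).
\]
\end{thm}

\begin{rem}
For a strongly log-concave target, the largest admissible step size gives $R$ of order $(d\sfM+\sfL^2)/\sfm$.
The chain started at the mode then mixes in $O(R\log(R/\epsilon))$ steps.
No warm start is needed, and $h$ does not depend on $x_0$ or $\epsilon$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Take $\CPI=\CLSI/2$, so that $R\ge2d$ by Lemma~\ref{lem:CR}.
The time of the first accepted move of the lazy chain is geometric with parameter $\alpha(x_0)/2\ge1/8$.
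The position after that move is independent of this time, and has density $\nu=p(x_0,\cdot)/\alpha(x_0)$.
Since $\TV(\nu\sfK^n,\pi)$ is non-increasing in $n$,
\[
 \TV(\delta_{x_0}\sfK^{2n},\pi)\le(7/8)^n+\TV(\nu\sfK^n,\pi).
\]
By \eqref{eq:rev}, $\nu\le W\pi$ with $W=4\varphi_s(0)/\pi(x_0)$.
Each coordinate has variance at most $\CPI$ under $\pi$, and Gaussians maximize entropy for given variances.
Hence $-\log\sup\pi\le-\E_\pi\log\pi\le\frac d2\log(2\uppi e\,\CPI)$, and
\[
 \log W\le\log4+\log\frac{\sup\pi}{\pi(x_0)}+\frac d2\log\frac{eR}{4}
 \le\log4+\log\frac{\sup\pi}{\pi(x_0)}+R\log R .
\]
Now apply Lemma~\ref{lem:smooth} and Proposition~\ref{prop:transfer}(ii) with $\epsilon/2$.
\end{proof}

\section{Optimality of the drift}\label{sec:opt}

We compare the split version of DSM with the best drift and step size for each target. Define
\[
 \Gamma(\pi)=\sup\big\{\Gap(\sfP_{b,h}):\ h>0,\ b:\mR^d\to\mR^d\text{ Borel}\big\}.
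\]
The drift may be discontinuous or arbitrarily large, and may use complete knowledge of $\pi$.

\subsection{Upper bounds for an arbitrary drift}

The first bound below restricts large step sizes, and the second restricts small ones.

\begin{lem}\label{lem:upper}
Let $\sfP=\sfP_{b,h}$ for any Borel $b$ and any $h>0$.
\begin{enumerate}
\item[(i)] For every $x$, we have $\Gap(\sfP)\,\pi(x)\le(\pi\sfQ)(x):=\int\pi(y)\sfQ(y,x)\dd y$. In particular, $\Gap(\sfP)\le1$.
\item[(ii)] If the density of $x_d$ under $\pi$ is at most $B$, then $\Gap(\sfP)\le96B^2h\,\min\{1,(3\,\E_\pi\alpha)^{1/2}\}$.
\end{enumerate}
\end{lem}

\citet{BJ} obtained a drift-independent obstruction from the maximum of the proposal density.
We use a further property of $\pi\sfQ$: it is smooth at scale $s$ for every $b$, so it cannot favor a much finer lattice.

\begin{lem}\label{lem:lattice}
Let $\pi(x)=\pi_1(x_1)\cdots\pi_1(x_{d-1})\,\pi_0(x_d)$, where $\pi_0,\pi_1$ are probability densities and $\pi_0\le B$.
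Suppose that for some $\ell>0$ and $a\in(0,1]$,
\begin{equation}\label{eq:lattice}
 2\uppi\ell\sum_{j\in\mZ}\pi_1(2\uppi\ell j)\ge e^{a/2}.
\end{equation}
Then $\Gap(\sfP_{b,h})\le e^{-a(d-1)/4}$ for every $b$ and every $h\ge\ell^2\log(16/a)$. Consequently,
\[
 \Gamma(\pi)\le\max\big\{e^{-a(d-1)/4},\ 96B^2\ell^2\log(16/a)\big\}.
\]
\end{lem}

Both lemmas are proved in Appendix~\ref{app:upper}.

\subsection{Minimax results}

\begin{thm}\label{thm:minimax}
Let $d\ge9$, $0<2\sfm\le\sfM$, $\sfL\ge0$ and $\kappa=\sfM/\sfm$.
\begin{enumerate}
\item[(i)] With the infimum taken over all $\sfm$-strongly log-concave $\pi$ satisfying Assumption~\ref{asm:comp},
\[
 \frac{c\,\sfm}{d\sfM+\sfL^2}\le\inf_\pi\Gamma(\pi)\le\frac{C\,\sfm}{d\sfM/\Lambda+\sfL^2},\qquad \Lambda=\log d\cdot\log(\kappa d).
\]
\item[(ii)] If $\sfL^2\ge\sfm$, there is a target satisfying Assumption~\ref{asm:comp} and a log-Sobolev inequality with $\CLSI=3/\sfm$ for which
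\[
 \Gamma(\pi)\le\frac{C\,\sfm}{d\sfL^2}\,\log d\cdot\log^2\frac{d\sfL^2}{\sfm}.
\]
\end{enumerate}
\end{thm}

The lower bound in (i) is Theorem~\ref{thm:gap}. The upper bounds are proved in Appendix~\ref{app:minimax}.

\begin{rem}
(1) When $\sfL^2\ge d\sfM$, the two sides of (i) agree up to a universal constant.
Part (ii) shows that Assumption~\ref{asm:kink} cannot be dropped: without it, the cost $d\sfL^2$ returns for every drift, up to logarithms.

(2) The proof uses cosine perturbations of a Gaussian, which were introduced as hard targets for MALA by \citet{Chewi} and \citet{LST}; see also \citet[Proposition~2.3]{Qin}.
The theorem concerns a single drift and a single step size, so it does not apply to the randomized step sizes of \citet{Qin}.
\end{rem}

\subsection{Bayesian Lasso}

The gain from doubling already appears for the Bayesian Lasso with identity design and zero data,
\begin{equation}\label{eq:lasso}
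 \pi(x)\propto\exp\big(-\tfrac12|x|^2-\lambda|x|_1\big).
\end{equation}
Here $\sfm=\sfM=1$, $\sfL=\lambda\sqrt d$, and $\vs(x)=-\lambda\,\mathrm{sign}(x)$ coordinatewise.

\begin{thm}\label{thm:lasso}
Let $\pi$ be given by \eqref{eq:lasso}, with $\lambda>0$ and $d\ge2$.
\begin{enumerate}
\item[(i)] For $b=2\vs$ and $h=c_0/((1+\lambda^2)d)$, we have $\Gap(\sfP_{b,h})\ge c/((1+\lambda^2)d)$.
\item[(ii)] For every $b$ and $h$, we have $\Gap(\sfP_{b,h})\le C_\lambda\,d^{-1}\log^2d$.
\item[(iii)] Let $0\le\theta<2$ and $K\ge0$. If $|b_i(x)|\le\theta\lambda+K|x_i|$ for all $i$ and $x$, then for every $h$,
\[
 \Gap(\sfP_{b,h})\le C_{\lambda,\theta,K}\,d^{-2}\log^2d .
\]
\end{enumerate}
The constants in (ii) and (iii) depend only on their subscripts.
\end{thm}

\begin{rem}
(1) Part (iii) covers $b=\beta\nabla f+\theta\vs$ for every fixed $\beta\in\mR$ and $\theta\in[0,2)$.
Thus \eqref{eq:LT} is sharp on this target, up to logarithms, for both RWM and MALA.
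It also covers the proximal variants of \citet{Pereyra} and \citet{CDJR} with any smoothing parameter, because a Moreau envelope does not increase the absolute slope of a convex function of one variable.

(2) On product Laplace targets, the optimal scaling of MALA in stationarity is $h\asymp d^{-2/3}$ \citep{CDJR}.
That result describes typical states, whereas the spectral gap also sees small neighborhoods of the mode.
In particular, we do not claim that DSM is faster than MALA from a warm start.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
Part (i) is Theorem~\ref{thm:gap} with $\CPI=1$.
Since the gap is at most $1$, it suffices to prove (ii) and (iii) for large $d$.

(ii) Let $\pi_1(t)=Z^{-1}e^{-t^2/2-\lambda|t|}$ be the one-dimensional marginal, and let $B=\pi_1(0)$.
Writing $e^{-t^2/2}=\E e^{\mathrm itN}$, we find that its Fourier transform is
\[
 \widehat\pi_1(\omega)=\frac1Z\,\E\,\frac{2\lambda}{\lambda^2+(\omega+N)^2}.
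\]
This is at least $2\lambda/\big(Z(1+\lambda^2+\omega^2)\big)$ by Jensen's inequality.
It is $O((1+\omega^2)^{-1})$ because $1+\omega^2\le2(1+N^2)(1+(\omega+N)^2)$.
Poisson summation therefore applies, and for some $c_\lambda\in(0,1]$ and all $\ell\in(0,1]$,
\[
 2\uppi\ell\sum_{j}\pi_1(2\uppi\ell j)=\sum_j\widehat\pi_1(j/\ell)\ge1+c_\lambda\ell^2\ge e^{c_\lambda\ell^2/2}.
\]
Apply Lemma~\ref{lem:lattice} with $a=c_\lambda\ell^2=8\log d/(d-1)$.
It gives a threshold $h_d\le C_\lambda d^{-1}\log^2d$ such that
\begin{equation}\label{eq:largeh}
 \Gap(\sfP_{b,h})\le d^{-2}\qquad\text{for every $b$ and every }h\ge h_d .
\end{equation}
For $h<h_d$, Lemma~\ref{lem:upper}(ii) bounds the gap by $96B^2h_d$.

(iii) By \eqref{eq:largeh} we may assume $h<h_d$.
Put $\gamma=(1-\theta/2)\lambda>0$. The hypothesis on $b$ gives
\[
 \sfQ(y,0)\le\varphi_s(y)\,e^{-\ip{b(y)}{y}/2}\le\varphi_s(y)\,e^{\theta\lambda|y|_1/2+K|y|^2/2}.
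\]
By Lemma~\ref{lem:upper}(i) at $x=0$,
\[
 \Gap(\sfP_{b,h})\le\int\frac{\pi(y)}{\pi(0)}\sfQ(y,0)\dd y\le\Big(\E\,e^{-\gamma s|N|+Ks^2N^2/2}\Big)^d .
\]
As $s\to0$, the expectation equals $1-\gamma s\sqrt{2/\uppi}+O(s^2)$.
Since $h_d\to0$, it is at most $e^{-\gamma s/2}$ for all $h<h_d$ once $d$ is large.
If $s\ge4\log d/(\gamma d)$, the gap is therefore at most $d^{-2}$.
Otherwise Lemma~\ref{lem:upper}(ii) bounds it by $48B^2s^2\le768B^2\log^2d/(\gamma d)^2$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For composite targets with concave kinks, following twice the subgradient of the non-smooth part reduces the cost of non-smoothness in the spectral gap from $d\sfL^2$ to $\sfL^2$.
The algorithm keeps a fixed step size and a Gaussian proposal, and it mixes from the mode without a warm start.
The factor $2$ cannot be lowered, and the rate is minimax optimal among all drifts up to the factor $\Lambda$ in the smooth term.
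We have not determined the exact logarithmic factors or optimized the universal constants.
It would also be of interest to know whether a similar correction helps for constrained targets, where no Lipschitz constant is available.

\appendix
\section{Deferred proofs}

\subsection{Proof of Proposition~\ref{prop:transfer}}\label{app:transfer}

\begin{proof}
(i) For bounded $u$, the triangle, Poincar\'e and Cauchy--Schwarz inequalities give
\[
 \Var_\pi(u)\le\Big(\|u-\tilde u\|+\sqrt{\CPI\,\E_\pi|\nabla\tilde u|^2}\Big)^2\le\Big(1+\frac{\CPI}{h}\Big)A\,\cE(u).
\]

(ii) Let $u\ge0$ be bounded, with $\E_\pi u=1$ and $V:=\|u\|^2\ge e^{21}$. We claim that
\begin{equation}\label{eq:nash}
 A\,\cE(u)\ge\frac V{16}\min\Big\{1,\frac{\log V}{R}\Big\}.
\end{equation}
This follows from \eqref{eq:smooth} if $\|u-\tilde u\|\ge\sqrt V/4$, so assume the contrary.
Let $S=\{u>\sqrt V/2\}$.
Then $\pi(S)\le2/\sqrt V$ and $\|u\ind_S\|^2\ge3V/4$.
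By the triangle inequality, $\|\tilde u\ind_S\|^2\ge V/3$ and $\|\tilde u\|^2\le25V/16$.
The function $\chi=\frac12(\log V)\ind_S-\log3$ satisfies $\E_\pi e^\chi\le1$.
The variational formula for entropy thus gives
\[
 \Ent_\pi(\tilde u^2)\ge\E_\pi[\tilde u^2\chi]\ge\frac V6\log V-\frac{25\log3}{16}V\ge\frac V{12}\log V .
\]
The log-Sobolev inequality and \eqref{eq:smooth} now imply \eqref{eq:nash}.

By reversibility, $u_n=\sfK^n(\mathrm d\nu/\mathrm d\pi)$ is the density of $\nu\sfK^n$ with respect to $\pi$.
Put $t_n=\log\|u_n\|^2$, so that $t_0\le\log W$.
Since $0\preceq\sfK\preceq\sfI$ on $L^2(\pi)$, we have $\|u_{n+1}\|^2\le\|u_n\|^2-\cE(u_n)/2$.
Hence $t_n$ is non-increasing, and by \eqref{eq:nash},
\[
 t_{n+1}\le t_n-\frac1{32A}\min\{1,t_n/R\}\qquad\text{whenever }t_n\ge21 .
\]
After $\lceil32A\log W\rceil$ steps we have $t_n\le\max\{R,21\}$.
After $\lceil32AR\log R\rceil$ more steps we have $t_n\le21$.
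Part (i) with $\CPI=\CLSI/2$ gives $\Gap(\sfP)\ge1/(AR)$.
Each further step therefore multiplies $\|u_n-1\|$ by at most $1-1/(2AR)$.
The result follows from $\TV(\nu\sfK^n,\pi)\le\|u_n-1\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:minor}}\label{app:minor}

\begin{proof}
Put $\eta=s\sqrt{d\sfM+\sfL^2}\le\sqrt{2c_0}$, and take $c_0$ small enough that $\eta\le1/3$.
Then $s\sfL\le\eta$ and $s^2\sfM\le\eta/d$, so \eqref{eq:osc} gives
\begin{equation}\label{eq:star}
 s\,|v(x+sz)-v(x)|\le\eta\,(2+|z|/d)\qquad\text{for all }x,z .
\end{equation}
In particular, $s|\bar v(x)-v(x)|\le3\eta$.
For a unit vector $e$, differentiating the Gaussian kernel gives
\[
 s^2\partial_e\bar v(x)=s\,\E\big[(v(x+s\xi)-v(x))\ip{\xi}{e}\big].
\]
By \eqref{eq:star} and Cauchy--Schwarz, this has norm at most $3\eta\le1$, which is the Lipschitz claim.

\medskip\noindent\textbf{Step 1: cancellation.}
In both versions the drift is $2k$ with $k=v-q$.
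Here $q=\nabla f$ in the split version, and $q=v(\cdot+s\sqrt d\,\zeta)$ in the probe version, where we fix $\zeta$ for the moment.
Fix $x$ and write $y=x+s\xi$. Since $2h=s^2$,
\[
 \sfQ(x,y)=\varphi_s(s\xi)\,e^{s\ip{k(x)}{\xi}-s^2|k(x)|^2/2},\qquad
 \sfQ(y,x)=\varphi_s(s\xi)\,e^{-s\ip{k(y)}{\xi}-s^2|k(y)|^2/2}.
\]
Exchanging $x$ and $y$ in \eqref{eq:semi} gives $\log\pi(y)-\log\pi(x)\ge s\ip{v(y)}{\xi}-s^2\sfM|\xi|^2/2$.
Since $v(y)-k(y)=q(y)$,
\[
 \frac{\pi(y)\sfQ(y,x)}{\pi(x)}\ge\varphi_s(s\xi)\exp\Big(s\ip{q(y)}{\xi}-\frac{s^2\sfM}{2}|\xi|^2-\frac{s^2}2|k(y)|^2\Big).
\]
The minimum in \eqref{eq:p} is therefore at least $\varphi_s(s\xi)e^{-\rho}\min\{1,e^{s\ip{\bar v(x)}{\xi}}\}$, where
\begin{equation}\label{eq:rho}
 \rho=s|\ip{k(x)}{\xi}|+s|\ip{q(y)-\bar v(x)}{\xi}|+\frac{s^2\sfM}{2}|\xi|^2+\frac{s^2}{2}\big(|k(x)|^2+|k(y)|^2\big).
\end{equation}
Set $\rho_x(\xi)=\E_\zeta\,\rho$.
Jensen's inequality gives both \eqref{eq:minor} and $\E e^{2\rho_x(\xi)}\le\E e^{2\rho}$.
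It remains to bound the last expectation, in which $\xi$ and $\zeta$ are independent standard Gaussian vectors.
Below, $N_1$ and $N_2$ denote standard normal variables that may depend on each other and on the other variables.

\medskip\noindent\textbf{Step 2: split version.}
Here $s|k|\le\eta$ everywhere, $s|\nabla f(x)-\bar v(x)|\le4\eta$, and $s|\nabla f(y)-\nabla f(x)|\le\eta|\xi|/d$.
The vectors $k(x)$ and $\nabla f(x)-\bar v(x)$ are deterministic. Hence
\[
 \rho\le\eta|N_1|+4\eta|N_2|+\frac{3\eta}{2d}|\xi|^2+\eta^2 .
\]

\medskip\noindent\textbf{Step 3: probe version.}
By \eqref{eq:star}, $s|k|\le\eta(2+|\zeta|/\sqrt d)$ everywhere.
Since $k(x)$ is independent of $\xi$, the first term of \eqref{eq:rho} is at most $\eta(2+|\zeta|/\sqrt d)|N_1|$.
For the second term, introduce
\[
 G=\frac{\xi+\sqrt d\,\zeta}{\sqrt{d+1}},\qquad G'=\frac{\sqrt d\,\xi-\zeta}{\sqrt{d+1}},\qquad\text{so that}\quad \xi=\frac{G+\sqrt d\,G'}{\sqrt{d+1}} .
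\]
These are independent standard Gaussian vectors, and $q(y)=v(x+s\sqrt{d+1}\,G)$ depends only on $G$.
By \eqref{eq:star}, $s|q(y)-\bar v(x)|\le\eta(5+2|G|/\sqrt d)$.
Let $N_2$ be the component of $G'$ in the direction of $q(y)-\bar v(x)$, or in a fixed direction if this vector vanishes. Then
\[
 s|\ip{q(y)-\bar v(x)}{\xi}|\le\eta\Big(5+\frac{2|G|}{\sqrt d}\Big)\Big(\frac{|G|}{\sqrt d}+|N_2|\Big).
\]

\medskip\noindent\textbf{Step 4: exponential moment.}
In both versions there is thus a universal constant $C_1$ such that
\[
 \rho\le C_1\eta\Big(1+N_1^2+N_2^2+\frac{|\xi|^2}{d}+\frac{|\zeta|^2}d+\frac{|G|^2}d\Big).
\]
Each of the five random summands $X$ is an average of squares of standard normal variables.
By convexity, $\E e^{tX}\le(1-2t)^{-1/2}$ for $0\le t<1/2$.
When $20C_1\eta<1$, H\"older's inequality gives
\[
 \E e^{2\rho}\le e^{2C_1\eta}(1-20C_1\eta)^{-1/2}.
\]
This is at most $3/2$ if $c_0$ is a sufficiently small universal constant.
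\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

As in \citet{AP}, we average $u$ against a Gaussian weighted toward the directions in which the target increases.

\begin{proof}
Let $w(x)$ be the Euclidean projection of $s\bar v(x)$ onto the closed unit ball.
By Lemma~\ref{lem:minor}, both $w$ and $|w|$ are $s^{-1}$-Lipschitz. Define
\[
 \psi_x(z)=\big(1-|w(x)|+\ip{w(x)}{z}\big)_+,\qquad Z(x)=\E\,\psi_x(\xi)^2,\qquad
 \tilde u(x)=\frac{\E[\psi_x(\xi)^2u(x+s\xi)]}{Z(x)} .
\]
With $r=|w(x)|$, we have $Z(x)\ge\E[(1-r+rN)^2\ind_{N\ge0}]\ge\frac12\big((1-r)^2+r^2\big)\ge\frac14$.

If $\psi_x(z)>0$, then $s\ip{\bar v(x)}{z}\ge-1$.
Indeed, if $r<1$ then $s\bar v(x)=w(x)$, and if $r=1$ then $s\bar v(x)$ is a positive multiple of $w(x)$ and $\ip{w(x)}z>0$.
So \eqref{eq:minor} gives $p(x,x+sz)\ge\varphi_s(sz)e^{-1-\rho_x(z)}$ on $\{\psi_x>0\}$.

Put $D(x)^2=\int(u(y)-u(x))^2p(x,y)\dd y$, so that $\E_\pi D^2=2\cE(u)$.
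For any Borel $H$ that vanishes outside $\{\psi_x>0\}$, two applications of Cauchy--Schwarz give
\begin{equation}\label{eq:CS}
 \E\big[|H(\xi)|\,|u(x+s\xi)-u(x)|\big]\le D(x)\big(\E[H(\xi)^2e^{1+\rho_x(\xi)}]\big)^{1/2}\le C\,D(x)\big(\E H(\xi)^4\big)^{1/4}.
\end{equation}
Since $\psi_x(\xi)\le1+|\ip{w(x)}\xi|$, the choice $H=\psi_x^2$ yields $|\tilde u(x)-u(x)|\le CD(x)$.

Next write $\tilde u(x)=\int\Psi(x,y)u(y)\dd y\big/\int\Psi(x,y)\dd y$, where $\Psi(x,y)=\varphi_s(y-x)\psi_x((y-x)/s)^2$.
On bounded sets of $x$, the map $x\mapsto\Psi(x,y)$ is Lipschitz, with a constant that is integrable in $y$.
Thus $\tilde u$ is locally Lipschitz, and it is clearly bounded.
At almost every $x$, the functions $w$, $|w|$ and $\tilde u$ are differentiable, and we may differentiate under the integrals.
For a unit vector $e$ and $z=(y-x)/s$, the derivative in $x$ is $s\,\partial_e\Psi(x,y)=\varphi_s(sz)H_e(z)$, where
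\[
 H_e(z)=\ip ze\,\psi_x(z)^2+2\psi_x(z)\big(\ip{s\,\partial_ew}{z}-s\,\partial_e|w|-\ip we\big).
\]
This function vanishes outside $\{\psi_x>0\}$.
Also $\E H_e(\xi)^4\le C$, because $e$, $w$, $s\,\partial_ew$ and $s\,\partial_e|w|$ all have norm at most $1$.
By the quotient rule,
\[
 Z(x)\,s\,\partial_e\tilde u(x)=\E\big[H_e(\xi)(u(x+s\xi)-u(x))\big]+(u(x)-\tilde u(x))\,\E H_e(\xi).
\]
Using \eqref{eq:CS} and taking the supremum over $e$, we get $s|\nabla\tilde u(x)|\le CD(x)$.
Squaring the two pointwise bounds and integrating against $\pi$ proves \eqref{eq:smooth}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:CR}}\label{app:CR}

\begin{proof}
By \eqref{eq:semi}, the function $\log\pi-\sfM|\cdot|^2/2$ is concave.
So $\pi$ is locally Lipschitz, and $\nabla\pi=v\pi$ almost everywhere.
Let $X,X'$ be independent with law $\pi$.
The Poincar\'e inequality gives $\E|X-X'|^2\le2d\,\CPI$.
Since $v$ has at most linear growth, integration by parts gives $\E v(X)=0$ and $\E\ip{v(X)}X=-d$.
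By \eqref{eq:osc},
\[
 2d=\E\ip{v(X')-v(X)}{X-X'}\le2d\,\sfM\,\CPI+2\sfL\sqrt{2d\,\CPI}.
\]
One of the two terms on the right is at least $d$.
Hence $\sfM\,\CPI\ge1/2$ or $\sfL^2\CPI\ge d/8$.
The last assertion of the lemma follows from $c_0\le1/8$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:upper} and~\ref{lem:lattice}}\label{app:upper}

Write $T(x)=x+hb(x)$ for the mean of the proposal.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
(i) For a ball $S$ centered at $x$,
\[
 \Gap(\sfP)\,\pi(S)(1-\pi(S))\le\cE(\ind_S)=\int_{S^c}\int_S\pi(y)p(y,z)\dd z\dd y\le\int_S(\pi\sfQ)(z)\dd z .
\]
The density $\pi\sfQ$ is a Gaussian convolution, and hence continuous.
Divide by the volume of $S$ and let its radius tend to zero.
Integrating the resulting inequality over $x$ gives $\Gap(\sfP)\le1$.

(ii) The drift may move $x$ far, so we use test functions that are symmetric in $x_d$ and $T_d(x)$.
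Let $F$ be the distribution function of $x_d$ under $\pi$, which is $B$-Lipschitz.
Let $u_+(x)$ and $u_-(x)$ be the larger and the smaller of $F(x_d)$ and $F(T_d(x))$.
Under $\pi$, the variable $U=F(x_d)$ is uniform on $[0,1]$, and it always equals $u_+$ or $u_-$.
Its distance to any two-point set is at most $t$ with probability at most $4t$. Hence
\[
 \Var_\pi(u_+)+\Var_\pi(u_-)\ge\E\,\mathrm{dist}\big(U,\{\E_\pi u_+,\E_\pi u_-\}\big)^2\ge\int_0^{1/4}2t(1-4t)\dd t=\frac1{48}.
\]
Matching two pairs of numbers in increasing order minimizes the sum of squared differences, so
\[
 \sum_\pm(u_\pm(x)-u_\pm(y))^2\le B^2\big[(x_d-T_d(y))^2+(T_d(x)-y_d)^2\big].
\]
By the symmetry of $\pi(x)p(x,y)$,
\[
 \cE(u_+)+\cE(u_-)\le B^2\iint(y_d-T_d(x))^2\,\pi(x)p(x,y)\dd x\dd y .
\]
Now $p\le\sfQ$, and $y_d-T_d(x)$ has law $\GN(0,2h)$ under $\sfQ(x,\cdot)$.
The integral is therefore at most $2h$.
By Cauchy--Schwarz it is also at most $2h(3\,\E_\pi\alpha)^{1/2}$.
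Dividing by the sum of the variances proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
Integrating Lemma~\ref{lem:upper}(i) over $x_d$ gives, for all $x_1,\dots,x_{d-1}$,
\begin{equation}\label{eq:marg}
 \Gap(\sfP_{b,h})\prod_{i<d}\pi_1(x_i)\le\int\pi(y)\prod_{i<d}\GN(x_i;T_i(y),2h)\dd y .
\end{equation}
Let $h\ge\ell^2\log(16/a)$. For every $z\in\mR$, Poisson summation gives
\[
 2\uppi\ell\sum_{j\in\mZ}\GN(2\uppi\ell j;z,2h)=\sum_{j\in\mZ}e^{-hj^2/\ell^2}\cos(jz/\ell)\le1+2\sum_{j\ge1}(a/16)^j\le e^{a/4}.
\]
Sum \eqref{eq:marg} over $(2\uppi\ell\mZ)^{d-1}$ and use \eqref{eq:lattice}.
This yields $\Gap(\sfP_{b,h})\,e^{a(d-1)/2}\le e^{a(d-1)/4}$, which is the first claim.
For smaller $h$, apply Lemma~\ref{lem:upper}(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\begin{proof}
We use two families of product targets.
In both, $x_d$ has law $\GN(0,1/\sfm)$, so we may take $B^2=\sfm$.

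\medskip\noindent\textbf{Family A.}
For $\mu\in[\sfm,\sfM]$, let the first eight coordinates have density $\pi_1=e^{-V}/Z$, where $V(t)=\mu t^2/2+\sfL|t|/\sqrt8$.
Let the others have law $\GN(0,1/\sfm)$.
This target is $\sfm$-strongly log-concave and satisfies Assumption~\ref{asm:comp}.
Dropping either term of $V$ shows that $Z^2\le C/(\mu+\sfL^2)$.
Since $V(t)/2\ge V(t/2)$, we also have $\int\sqrt{\pi_1}\le2\sqrt Z$.

For any $b$ and $h$, \eqref{eq:p} gives $\pi\alpha\le\min\{\pi,\pi\sfQ\}$.
The marginal density of the first eight coordinates under $\pi\sfQ$ is at most $(4\uppi h)^{-4}$.
Bounding a minimum by the geometric mean, we obtain
\[
 \E_\pi\alpha\le\int_{\mR^8}\min\big\{\pi_1^{\otimes8},(4\uppi h)^{-4}\big\}\le(4\uppi h)^{-2}\big(2\sqrt Z\big)^8\le\frac{CZ^4}{h^2}.
\]
The step size cancels in Lemma~\ref{lem:upper}(ii), and we get
\begin{equation}\label{eq:A}
 \Gamma(\pi)\le\frac{C\,\sfm}{\mu+\sfL^2}.
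\end{equation}

\medskip\noindent\textbf{Family B.}
Let the first $d-1$ coordinates have density
\[
 \pi_1(t)=Z^{-1}e^{a\cos(t/\ell)}\,\GN(t;0,1/\mu),\qquad 0<a\le\tfrac1{10}.
\]
Suppose that $\mu\ell^2\le3/10$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get
\[
 Z\le1+a\,e^{-1/(2\mu\ell^2)}+a^2\le1+\frac a5+\frac a{10}\le e^{a/2}.
\]
The cosine equals $1$ on $2\uppi\ell\mZ$, and $2\uppi\ell\sum_j\GN(2\uppi\ell j;0,1/\mu)\ge1$ by Poisson summation.
So \eqref{eq:lattice} holds, and Lemma~\ref{lem:lattice} gives
\begin{equation}\label{eq:B}
 \Gamma(\pi)\le\max\big\{e^{-a(d-1)/4},\ 96\,\sfm\ell^2\log(16/a)\big\}.
\end{equation}
In both applications below, $a\ge4\log9/(d-1)$, so that $\log(16/a)\le2\log d$.

\medskip\noindent\textbf{Part (i).}
Let $a=4\log(\kappa d)/(d-1)$.
If $a\le1/10$, use Family B with $\mu=3\sfM/4$ and $\ell^2=4a/\sfM$.
Then $\mu\ell^2=3a\le3/10$, and $-(\log\pi_1)''$ takes values in $[\sfM/2,\sfM]$.
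The target therefore belongs to the class, with $g=0$, and \eqref{eq:B} gives $\Gamma(\pi)\le C\sfm\Lambda/(d\sfM)$.
If $a>1/10$, then $d\le C\log(\kappa d)$, and Family A with $\mu=\sfM$ satisfies the same bound by \eqref{eq:A}.
When $\sfL>0$, Family A also provides a target with $\Gamma(\pi)\le C\sfm/\sfL^2$.
The smaller of these two bounds proves (i).

\medskip\noindent\textbf{Part (ii).}
Let $J=d\sfL^2/\sfm\ge9$ and $a=4\log J/(d-1)$.
If $a>1/10$, then $d\le C\log J$.
In this case Family A with $\mu=\sfm$ has log-Sobolev constant at most $2/\sfm$, and $\Gamma(\pi)\le Cd/J\le C(\log J)/J$.

If $a\le1/10$, use Family B with $\mu=\sfm$ and $\ell=a\sqrt d/\sfL$.
Up to an additive constant, $\log\pi=f+g$ with $f=-\sfm|x|^2/2$ and $g=a\sum_{i<d}\cos(x_i/\ell)$.
We have $|\nabla g|\le a\sqrt d/\ell=\sfL$, so Assumption~\ref{asm:comp} holds.
By bounded perturbation and tensorization, the log-Sobolev constant is at most $2e^{2a}/\sfm\le3/\sfm$.
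Moreover,
\[
 \sfm\ell^2=\frac{16d^2}{(d-1)^2}\,\frac{\log^2J}{J}\le\frac{21\log^2J}{J}.
\]
If $\sfm\ell^2\le3/10$, the claim follows from \eqref{eq:B}.
Otherwise $\Gamma(\pi)\le1\le70(\log^2J)/J$ by Lemma~\ref{lem:upper}(i).
\end{proof}

\end{document}
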